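# Computational Limits of Learning under S-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan and Zhang gave efficient algorithms for learning noisy halfspaces, and intersections of two halfspaces, under isotropic $s$-concave distributions on $\mathbb R^n$ with $s\ge-1/(2n+3)$. We show that efficient noise-tolerant learning ends at $s=-1/(n+O(1))$. It remains possible at $s=-1/(n+3)$. At $s=-1/(n-1)$, where the distributions still have good isoperimetry, an efficient learner for either problem yields an efficient distribution-free learner. Under a random XOR assumption, this rules out even weak learning at an arbitrarily small constant noise rate. For learners that output a halfspace, fat tails are not needed: the problem is NP-hard under symmetric, isotropic, sub-Gaussian distributions with $s=-(1+o(1))/n$. Finally, Baum's algorithm remains efficient under every symmetric distribution, but its sample bound is at least quadratic in $n$. Assuming a known conjecture on Gaussian mixtures, we show that every efficient learner in this setting needs $n^{2-o(1)}$ labels, already at $s=-1/(n-1)$.

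## 1 Introduction

Distributional assumptions are the main way around the intractability of learning. Without them, no efficient algorithm is known for halfspaces with adversarial noise or for intersections of two halfspaces. Both problems become tractable for origin-centered halfspaces under isotropic log-concave distributions [2, 14]. Balcan and Zhang [3] extended these results to $s$-concave distributions with $s\ge-1/(2n+3)$. They pointed to $s=-1/(n-1)$, the limit of isoperimetry [6], as the furthest one could hope to go.

**What is known beyond their range?** Sharma [16] recently settled the noiseless, information-theoretic question. When the unlabeled budget is fixed in advance, active learning saves exponentially many labels exactly when $s>-1/(n+1)$, or $s>-1/n$ for symmetric distributions. For $s\le-1/n$ the label complexity is the passive rate $1/\epsilon$. These lower bounds are polynomial, so they are consistent with polynomial-time, noise-tolerant learning for every $s$. In this work we give lower bounds for efficient learners.

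### 1.1 Our Contributions

We measure concavity by $\beta=-1/s$. The class grows as $\beta$ decreases, and the range of [3] is $\beta\ge2n+3$.

**Theorem 1 (Informal).** *Consider isotropic $s$-concave distributions on $\mathbb R^n$.*

1. *(Distribution-Free Hardness) If $\beta\le n-1/\mathrm{poly}(n)$, both problems are as hard as their distribution-free versions. Under a random XOR assumption, no efficient learner of halfspaces achieves error $0.49$ at any constant noise rate. (Theorems 4, 6)*
2. *(Light Tails) If $\beta\le n-n^{c}$ for a constant $c>0$, it is NP-hard to find a halfspace of error $0.49$ at any constant noise rate, even under symmetric $O(1)$-sub-Gaussian distributions. (Theorem 8)*
3. *(Baum's Setting) If $\beta\le n-1/\mathrm{poly}(n)$ and Conjecture 1 holds, efficiently learning an intersection of two halfspaces under symmetric distributions takes $n^{2-o(1)}$ labels. (Theorem 9)*
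4. *(Tightness) If $\beta\ge n+2+\Omega(1)$, halfspaces are efficiently learnable to error $\epsilon$ at noise rate $\Omega(\epsilon)$. (Theorem 11)*

The lower bounds apply to passive and active learners. They are purely computational, since $O(n)$ examples suffice at constant accuracy when time is unlimited. Part 4 is a routine consequence of [11], included to locate the threshold.

| | Prior work | Ours |
|---|---|---|
| Noisy halfspaces | efficient for $\beta\ge2n+3$ [3] | efficient for $\beta\ge n+3$, hard for $\beta\le n-1$ |
| The same, proper and sub-Gaussian | efficient for $\beta\ge2n+3$ [3] | NP-hard for $\beta\le n-n^c$ |
| Two halfspaces | efficient for $\beta\ge2n+3$ [3] | as hard as distribution-free for $\beta\le n-1$ |
| Two halfspaces, symmetric | efficient for all $\beta$ [4] | $n^{2-o(1)}$ labels needed for $\beta\le n-1$ |

*Table 1: Comparison with prior results.*

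### 1.2 Our Techniques

**One Radial Scale per Example:** When $\beta<n$, a density that decays like $\|x\|^{-\beta}$ gains mass at large radii. It can therefore follow one norm, drop sharply, and recover its mass farther out under another norm. This mechanism appears in Sharma's lower bound [16]. A reduction needs an effective version, with polynomially many bits, an explicit sampler that is accurate in total variation, and exact isotropy. We obtain isotropy from a fixed-point argument on one extra component of negligible mass, which the reduction never computes.

**Padding with a Spherical Block:** Widely separated scales produce very fat tails. To avoid them, we append $m$ spherically symmetric coordinates and let their norm $r\in[1,2]$ select a Gaussian law for the original coordinates. Making $r$ uniform puts a factor $r^{1-m}$ in the density. Raised to the power $s$, this factor becomes $r^{(m-1)/\beta}$. When $m-\beta$ is large, its convexity absorbs the non-convexity caused by changing the Gaussian.

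## 2 Related Work

**Hardness of Learning Halfspaces:** Without distributional assumptions, weak learning of noisy halfspaces is NP-hard for proper learners [12]. It is hard for all learners under random XOR [7] or lattice [17] assumptions. Hardness under Gaussian marginals [10] concerns error $\mathrm{OPT}+\epsilon$ and does not exclude the constant-factor guarantees of [2, 3]. Our transfer theorem uses two standard ideas: running a learner on an empirical distribution [8], and predicting a test point hidden in the sample [13].

**Intersections of Halfspaces:** Baum [4] learned two origin-centered halfspaces under symmetric distributions by fitting a quadratic threshold function. This step causes the $n^2$ term in [3, Theorem 18]. We know of no polynomial-time distribution-free algorithm; see [1] for recent progress. Tiegel [18] used "parallel pancake" distributions to prove hardness for a growing number of halfspaces. Our reduction is in the same spirit and starts from the two-component problem of [9]. We know of no earlier superlinear lower bound in Baum's setting.

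**S-Concave Distributions:** The exponent $-1/n$ is the endpoint of Borell's convex measures [5]. The work closest to ours is [16], which identifies $-1/n$ as a threshold for label complexity and states that it does not extend the computational or noise guarantees of [3].

## 3 Preliminary

**Notations:** We write $B$ for the Euclidean unit ball and $\|\cdot\|$ for the Euclidean or operator norm. For a convex set $K\ni0$, its gauge is $|x|_K=\inf\{t>0:x\in tK\}$. For $g\ge0$,

$$\int g(|x|_K)\,dx=n\,\mathrm{vol}(K)\int_0^\infty g(t)\,t^{n-1}dt.\tag{1}$$

A distribution is *isotropic* if it has mean zero and identity covariance, and *symmetric* if $x$ and $-x$ have the same law. It is *$C$-sub-Gaussian* if $\Pr[|u\cdot x|>t]\le2e^{-t^2/C^2}$ for all unit $u$ and all $t>0$. For a scalar or matrix $A$, we write $AQ$ for the law of $Ax$ with $x\sim Q$.

**Definition 1 (S-Concavity).** Let $s=-1/\beta<0$. A function $f\ge0$ is $s$-concave if $f=V^{-\beta}$ for a convex $V:\mathbb R^n\to(0,\infty]$. A distribution is $s$-concave if its density is.

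An $s$-concave function is also $s'$-concave for every $s'<s$.

### 3.1 The Learning Model

The target $c$ is an origin-centered halfspace or an intersection of two. *Noise rate $\eta$* allows any joint law of $(x,y)$ with $\Pr[y\ne c(x)]\le\eta$. Intersections are always noiseless. A learner draws unlabeled examples and may request their labels. It has *error $\epsilon$* if its output $h$ satisfies $\mathbb E\Pr_x[h(x)\ne c(x)]\le\epsilon$. A learner of halfspaces is *proper* if $h$ is an origin-centered halfspace. In all lower bounds, $\epsilon$ and $\eta$ are constants.

**Definition 2 (Efficient Learner).** A distribution has *range $b$* if it is supported in $2^bB$ and has density at most $2^b$. A learner is *efficient* if it requests at most $T(n)=\mathrm{poly}(n)$ labels and, given $b$, both it and its hypothesis run in time $\mathrm{poly}(n,b)$.

As in [3], the label bound is uniform over the class. The time and the number of unlabeled examples may depend on the bit length.

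A *distribution-free learner* is passive and works for every distribution on $\mathbb R^n\setminus\{0\}$. It is given $b_0$ such that each unit normal $w$ of the target satisfies $|w\cdot x|\ge2^{-b_0}\|x\|$ almost surely, and it runs in time $\mathrm{poly}(n,b_0)$. This covers affine halfspaces on the Boolean cube: append a coordinate $1$ and use the standard weight bound, which gives $b_0=O(n\log n)$.

We describe reductions in real arithmetic. They use only elementary functions and uniform or Gaussian variables, at scales $2^{\pm\mathrm{poly}}$, so polynomially many digits implement them with negligible error.

We also use the following observation. If the marginal of a labeled law $P$ is within total variation $\delta$ of $\mathcal D$, then some labeled law with marginal exactly $\mathcal D$ is within $\delta$ of $P$: keep the conditional law of the label. Exchanging the two changes the output law of a time-$t$ learner by at most $t\delta$.

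## 4 Structural Results: A Toolkit for Hard Instances

### 4.1 Embedding Arbitrary Mixtures

Let $\Delta=n-\beta>0$. For a convex body $K$ with the origin in its interior, let $Q_K$ have density proportional to $|x|_K^{-\beta}$ on $K$. By (1), $Q_K$ is the law of $U^{1/\Delta}Y/|Y|_K$, where $U$ is uniform on $[0,1]$ and $Y$ is independent and uniform on $K$.

**Theorem 2 (Embedding).** *Let $n\ge3$, $0<\Delta\le1$, $\beta=n-\Delta$ and $\gamma,\delta\in(0,1/4]$. Let $K_1,\dots,K_N$ be convex bodies with $\gamma B\subseteq K_j\subseteq B$. There are explicit scalars $\lambda_j>0$ and an isotropic $s$-concave distribution $\mathcal D$ such that*

$$d_{TV}\Big(\mathcal D,\ \frac1N\sum_{j=1}^N\lambda_jQ_{K_j}\Big)\le\delta .$$

*The range of $\mathcal D$ and all $|\log\lambda_j|$ are at most $\mathrm{poly}(n,N,1/\Delta,\log\frac1{\gamma\delta})$. If every $K_j$ is symmetric, so is $\mathcal D$.*

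### 4.2 Embedding with Light Tails

**Theorem 3 (Padding).** *Let $D\subset\mathbb R^d$ be a convex body and $L\ge1$. Let $W(\xi,r)$ be $C^2$ on $D\times[1,2]$, with $\|\nabla W\|\le L$, $\|\nabla^2W\|\le L$ and $\nabla_\xi^2W\succeq I/L$. If $0<\beta\le m-1-112L^3$, then*

$$F(\xi,z)=\bar r^{\,1-m}e^{-W(\xi,\bar r)},\qquad \bar r=\max\{\|z\|,1\},$$

*is $s$-concave on $D\times\{z\in\mathbb R^m:\|z\|\le2\}$.*

The theorem asks for no convexity of $W$ in $r$, so the conditional law of $\xi$ can pass through a list of unrelated Gaussians.

## 5 Applications: Lower Bounds under S-Concave Distributions

### 5.1 Reduction from Distribution-Free Learning

**Theorem 4 (Transfer).** *Fix $a\ge0$ and $\alpha>0$, and let $0<\beta\le n-n^{-a}$. Suppose an efficient learner uses $T\ge1$ labels and has error $\epsilon$. In each case below, for large $n$, there is a distribution-free learner for the same targets that uses $O(T)$ examples.*

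*(a) Suppose it learns halfspaces at noise rate $\eta$ under symmetric isotropic $s$-concave distributions. Then the new learner has error $\epsilon+\alpha$ at noise rate $\eta/4$.*

*(b) Suppose it learns intersections of two halfspaces under isotropic $s$-concave distributions. Then the new learner has error $\epsilon+\alpha$.*

*(c) Suppose it learns intersections of two halfspaces under symmetric isotropic $s$-concave distributions. Then the new learner has error $2\epsilon+\alpha$ whenever $c(-x)=-1$ almost surely.*

By (b), extending [3, Theorem 18] to $s=-1/(n-1)$ would give a polynomial-time algorithm for two arbitrary halfspaces under every distribution on the Boolean cube.

### 5.2 Learning with Adversarial Noise

#### 5.2.1 Arbitrary Hypotheses

**Theorem 5 ([7]).** *Under the assumption of [7] on the hardness of refuting random $K$-XOR formulas, the following holds for all constants $\eta,\alpha>0$. No polynomial-time algorithm, given examples from a distribution on $\{\pm1\}^n\times\{\pm1\}$ on which some halfspace has error at most $\eta$, outputs with high probability a hypothesis of misclassification error at most $1/2-\alpha$.*

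**Theorem 6 (Improper Learning).** *Make the same assumption. Fix $a\ge0$, $\eta>0$ and $\epsilon<1/2$, and let $0<\beta\le n-n^{-a}$. No efficient learner of halfspaces has error $\epsilon$ at noise rate $\eta$ under all symmetric isotropic $s$-concave distributions.*

*Proof.* Decrease $\eta$ and choose $\alpha$ so that $\epsilon+\alpha+\eta/4<1/2$. Theorem 4(a) gives a learner on the cube with expected misclassification error $1/2-\Omega(1)$. By Markov's inequality it achieves error $1/2-\Omega(1)$ with constant probability. Repeating it and validating on fresh examples contradicts Theorem 5. ∎

#### 5.2.2 Proper Learning with Light Tails

The margin-based algorithm of [3] is proper. For such learners we need neither fat tails nor an average-case assumption.

**Theorem 7 ([12]).** *For every constant $\kappa>0$, given a list of labeled points of $\{0,1\}^d$ on which some monomial has error at most $\kappa$, it is NP-hard to find an affine halfspace of error at most $1/2-\kappa$.*

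**Theorem 8 (Proper Learning).** *Fix $\theta,\eta\in(0,1/2)$ and $c\in(0,1)$, and let $0<\beta\le n-n^c$. Consider the symmetric isotropic $s$-concave distributions that are $O(\theta^{-1/2})$-sub-Gaussian and supported in a ball of radius $O(\sqrt n)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time proper learner has error $1/2-\theta$ at noise rate $\eta$ under all of them.*

*Under the randomized Exponential Time Hypothesis, the same holds for $0<\beta\le n-\log^Cn$, where $C=C(\theta,\eta)$.*

The sub-Gaussian constant does not depend on $\eta$. Hence a single tail bound already excludes every constant-factor approximation.

### 5.3 Learning Intersections of Halfspaces

For a unit vector $v\in\mathbb R^d$ and $\sigma=d^{-2}$, let $P_v$ be the equal mixture of the two Gaussians $N(\pm\sqrt{1-\sigma^2}\,v,\ I-(1-\sigma^2)vv^\top)$.

**Conjecture 1.** *For every $c>0$, no polynomial-time algorithm using $O(d^{2-c})$ samples distinguishes $P_v$, with $v$ uniformly random, from $N(0,I)$ with constant advantage.*

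This is a testing form of the conjecture of Davis, Díaz and Wang [9], and it is supported by low-degree lower bounds [15]. The lattice algorithms for the noiseless problem [19] need exponentially small $\sigma$.

**Theorem 9 (Baum's Setting).** *Assume Conjecture 1. Fix $a\ge0$, $c>0$ and $\epsilon<1/4$, and let $0<\beta\le n-n^{-a}$. No efficient learner with $O(n^{2-c})$ labels learns intersections of two origin-centered halfspaces to error $\epsilon$ under all symmetric isotropic $s$-concave distributions.*

On the hard instances, always predicting $-1$ has error about $1/4$. So nearly quadratically many labels are needed to improve on the trivial hypothesis by a constant.

## 6 Upper Bound

**Theorem 10 ([11]).** *Let $\mathcal D$ be isotropic. Suppose there are constants $U,R>0$ and a function $\tau$ such that every two-dimensional marginal density $g$ satisfies $g\ge1/U$ on $RB$ and $g(x)\le\tau(\|x\|)$ everywhere. Suppose also that $\sup\tau$, $\int_{\mathbb R^2}\tau(\|x\|)dx$ and $\int_{\mathbb R^2}\|x\|\tau(\|x\|)dx$ are at most $U$. Then a $\mathrm{poly}(n,1/\epsilon)$-time algorithm finds, with probability $0.99$, an origin-centered halfspace of misclassification error $O(\eta)+\epsilon$ at noise rate $\eta$.*

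**Theorem 11.** *Fix $\nu>0$ and let $\beta\ge n+2+\nu$. A proper passive learner with running time $\mathrm{poly}(n,1/\epsilon)$ has error $\epsilon$ at noise rate $\Omega_\nu(\epsilon)$ under every isotropic $s$-concave distribution.*

## 7 Conclusions

For polynomial-time noise-tolerant learning, the denominator $2n+3$ of [3] can be lowered to $n+3$. Under the random XOR assumption it cannot be lowered to $n-1$, so good isoperimetry does not imply efficient learnability.

Our results do not cover the short window $n\le\beta\le n+2$. Theorems 6 and 9 also rely on widely separated scales. They do not exclude improper learners whose label count grows with the range, or improper learners for sub-Gaussian distributions.

## References

[1] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.

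[3] M.-F. Balcan, H. Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. arXiv:1703.07758, 2017.

[4] E. Baum. A polynomial time algorithm that learns two hidden unit nets. *Neural Computation*, 1990.

[5] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.*, 1975.

[6] K. Chandrasekaran, A. Deshpande, S. Vempala. Sampling s-concave functions: the limit of convexity based isoperimetry. *RANDOM*, 2009.

[7] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[8] A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. *STOC*, 2014.

[9] D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.

[10] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.

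[11] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.

[12] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

[13] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.

[14] A. Klivans, P. Long, A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.

[15] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[16] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[17] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[18] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

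[19] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A Proof of Theorem 2

**Parameters.** Let $\zeta=c_0\delta\Delta/(nN)$ for a small absolute constant $c_0$. Put

$$H=\frac{2n}\zeta,\quad M=\frac{(2H/\gamma^2)^n}\zeta,\quad \Lambda^\Delta=\frac{(2M/\gamma^2)^n}\zeta,\quad R_j=\Lambda^{j-N-1},\quad \rho_j=\frac{R_{j-1}}\gamma .$$

The ratio $q=H\rho_j/R_j=H/(\gamma\Lambda)$ satisfies $q\le q^\Delta\le2^{-n}\zeta^2$.

Add an ellipsoid $K_{N+1}=E$ with $\frac14B\subseteq E\subseteq B$, to be chosen later. Write $|x|_j=|x|_{K_j}$, so that $\|x\|\le|x|_i\le|x|_j/\gamma$ for all $i,j$. Let $p_j=1/N$ for $j\le N$ and $p_{N+1}=\zeta$. Define $A_j$ and $g_j$ by

$$n\,\mathrm{vol}(K_j)\,A_j^{-\beta}R_j^\Delta=\Delta p_j,\qquad g_j(x)=(A_j|x|_j)^{-\beta}\,\mathbf 1[|x|_j\le R_j].$$

By (1), $g_j$ is $p_j$ times the density of $R_jQ_{K_j}$. For $i<j$ we have $(A_j/A_i)^\beta\ge\gamma^n\Lambda^\Delta\ge(2M/\gamma)^n$, and therefore

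$$A_j\ge2MA_i/\gamma.\tag2$$

With $j$ ranging over $1,\dots,N+1$, define

$$V(x)=\max\Big\{\tfrac12A_1H\rho_1,\ \ \max_jA_j(|x|_j-\rho_j),\ \ \max_jMA_j(|x|_j-R_j)\Big\}.$$

This function is positive and convex, so $F=V^{-\beta}\mathbf 1_E$ is $s$-concave.

**Cores.** Let $C_j=\{H\rho_j\le|x|_j\le R_j\}\subseteq E$. On $C_j$ the term $A_j(|x|_j-\rho_j)$ is at least $A_j|x|_j/2$. No other term is larger:

- For $i>j$ we have $|x|_i\le R_j/\gamma\le\rho_i\le R_i$, so both terms with index $i$ are nonpositive. This also shows that the cores are disjoint.
- For $i<j$, both terms are at most $MA_i|x|_j/\gamma\le A_j|x|_j/2$, by (2).
- The second term with index $j$ is nonpositive, and the constant term is at most $A_j|x|_j/2$.

Hence $g_j\le F\le(1-1/H)^{-n}g_j\le(1+\zeta)g_j$ on $C_j$. The mass of $g_j$ outside $C_j$ is $q^\Delta p_j\le\zeta p_j$.

**Gaps.** Suppose $x\in E$ lies in no core. Let $j+1$ be the least index with $|x|_{j+1}\le R_{j+1}$. Then $|x|_{j+1}<H\rho_{j+1}$, so $x$ belongs to

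$$G_0=\{|x|_1<H\rho_1\}\quad\text{if }j=0,\qquad G_j=\{R_j<|x|_j\le HR_j/\gamma^2\}\quad\text{if }j\ge1.$$

The constant term of $V$ gives

$$\int_{G_0}F\le\mathrm{vol}(G_0)\sup F\le2^\beta(\Delta/n)\,q^\Delta p_1\le\zeta.\tag3$$

For $j\ge1$, write $|x|_j=R_j(1+w)$ on $G_j$. There $V\ge A_jR_j\max\{1/2,Mw\}$. By (1) and $\beta\ge2$,

$$\int_{G_j}F\le\Delta p_j\Big(\frac H{\gamma^2}\Big)^{n-1}\int_0^\infty\max\{\tfrac12,Mw\}^{-\beta}dw\le p_j\Big(\frac H{\gamma^2}\Big)^n\frac{2^\beta}M\le\zeta p_j .$$

Adding the estimates gives $\|F-\sum_{j\le N}g_j\|_1=O(\zeta)$. So $Z=\int F=1+O(\zeta)$, and $F/Z$ is within total variation $\delta$ of $\frac1N\sum_{j\le N}R_jQ_{K_j}$. This holds for every admissible $E$.

**Isotropy.** Let $\phi_1(x)=x$ and $\phi_2(x)=xx^\top$. On $E\setminus C_{N+1}$ we have $\|x\|\le q\le\zeta^2$. Together with the estimate on $C_{N+1}$, this gives

$$\Big\|\int\phi_kF-\zeta\,\mathbb E_{Q_E}\phi_k\Big\|\le3\zeta^2\qquad(k=1,2).$$

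By the radial description of $Q_E$, we have $\mathbb E_{Q_E}\phi_k=c_k\mathbb E_{\mathrm{Unif}(E)}\phi_k$, where $c_k=\frac{\Delta(n+k)}{(\Delta+k)n}\ge\frac\Delta3$.

Let $S_0=I/(4n+8)$. Let $\mathcal P$ consist of the pairs $(u,S)$, with $S$ symmetric, such that $\|u\|$ and $\|S-S_0\|$ are at most $1/(20n)$. To each pair associate

$$E=u+\sqrt{n+2}\,(S-uu^\top)^{1/2}B.$$

Its semi-axes lie in $[0.4,0.6]$, so it is admissible. Its uniform law has mean $u$ and second moment $S$. The map

$$\Psi(u,S)=\frac1{\zeta Z}\Big(\frac1{c_1}\int\phi_1F,\ \frac1{c_2}\int\phi_2F\Big)$$

is continuous by dominated convergence. In each component it differs from $(u,S)$ by $O(\zeta/\Delta)\le1/(20n)$. Thus $(u,S)\mapsto(0,S_0)+(u,S)-\Psi(u,S)$ maps the compact convex set $\mathcal P$ into itself.

By Brouwer's theorem this map has a fixed point. There $F/Z$ has mean zero and covariance $c_2\zeta S_0$. If all the bodies are symmetric, apply the same argument on the slice $u=0$, where $F$ is even.

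Let $\mathcal D$ be the dilation of $F/Z$ by $\lambda=\sqrt{(4n+8)/(c_2\zeta)}$, and let $\lambda_j=\lambda R_j$. Then $\mathcal D$ is isotropic and supported in $\lambda B$. Since $G_0$ contains $R_0B$, (3) gives $\log\sup F=O(nN\log\Lambda)$. Finally, $\log\Lambda=O(n^2\Delta^{-1}\log\frac n{\gamma\zeta})$, which proves the size bounds. ∎

## B Proof of Theorem 3

Put $k=m-1$, so that $k>112L^3$. Because the classes are nested, it suffices to treat $\beta=k-56L^3\ge k/2$.

Let $\Phi(\xi,r)=k\log r+W(\xi,r)$. Then $\partial_r\Phi\ge k/2-L>0$. We claim that $e^{\Phi/\beta}$ is convex on $D\times[1,2]$. For a direction $h=(h_\xi,h_r)$, put $t=h_r/r$. The second derivative of $e^{\Phi/\beta}$ along $h$ is a positive multiple of

$$\mathcal Q=h^\top\nabla^2W\,h-kt^2+\frac1\beta(kt+\nabla W\cdot h)^2 .$$

We have $k^2/\beta-k\ge56L^3$, $2k/\beta\le4$ and $|h_r|/2\le|t|\le|h_r|$. Expanding the square gives

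$$\begin{aligned}\mathcal Q&\ge\frac{\|h_\xi\|^2}L-2L\|h_\xi\||h_r|-Lh_r^2+14L^3h_r^2-4L|h_r|\big(\|h_\xi\|+|h_r|\big)\\&=\frac1L\big(\|h_\xi\|-3L^2|h_r|\big)^2+5(L^3-L)h_r^2\ \ge0 .\end{aligned}$$

So $e^{\Phi/\beta}$ is convex and increasing in $r$. Since $\bar r$ is convex in $z$, the function $F^{-1/\beta}=e^{\Phi(\xi,\bar r)/\beta}$ is convex. ∎

## C Proof of Theorem 4

We may assume $\beta=n-n^{-a}$. Let $N=\lceil2(T+4/\eta)/\alpha\rceil$, taking $\eta=1$ in this formula in cases (b) and (c).

**The new learner.** It stores $N-1$ labeled examples. To predict on a test point, it inserts that point at a uniformly random position $J$ and normalizes all the points. This gives unit vectors $u_1,\dots,u_N$ with labels $y_j$, of which only $y_J$ is unknown.

Put $k=n+N+4b_0$ and $\gamma=\delta=2^{-k}$. Apply Theorem 2 to the cylinders

$$K_j=\{tu_j+x':\ t_0\le t\le\tfrac12,\ x'\perp u_j,\ \|x'\|\le\gamma\},$$

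with $t_0=-1/2$ in cases (a) and (c), and $t_0=-\gamma$ in case (b).

Run the given learner, enforcing its time and label bounds. To supply an example, choose $j$ uniformly and draw $X\sim\lambda_jQ_{K_j}$. Write $\chi=\mathrm{sign}(u_j\cdot X)$. If the label is requested and $j=J$, abort and predict $-1$. Otherwise answer as in the table. When the learner outputs $h$, draw a fresh $X\sim\lambda_JQ_{K_J}$ and predict as in the table.

| Case | Label supplied | Prediction |
|---|---|---|
| (a) | $\chi y_j$ | $\chi h(X)$ |
| (b) | $y_j$ | $h(X)$ |
| (c) | $y_j$ if $\chi=1$, and $-1$ otherwise | $h(X)$, with $X$ conditioned on $\chi=1$ |

The procedure takes time $\mathrm{poly}(k)$. Its coins can be fixed during training without changing the expected error.

**Analysis.** Compare it with an ideal run that knows $y_J$ and never aborts. The list is i.i.d., and $J$ is independent of the list and of the ideal run up to the output of $h$. That run reads at most $T$ of the $y_j$. Hence the two runs differ with probability at most $T/N$. In case (a), Chebyshev's inequality shows that at most an $\eta/2$ fraction of the list is mislabeled, except with probability $4/(\eta N)$. These two probabilities sum to at most $\alpha/2$. Fix a list outside the second event.

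A draw $X$ from component $j$ is a positive multiple of a uniform point $tu_j+x'$ of $K_j$. Except with probability $O(\sqrt\gamma)$ we have $|t|\ge\sqrt\gamma$. In that event $\|x'\|\le\sqrt\gamma|t|<2^{-b_0}|t|$, so the margin condition gives

$$c(X)=c(\chi u_j),\qquad\text{and }\chi=1\text{ in case (b)}.\tag4$$

It follows that the ideal labeled law is within $\delta+O(\sqrt\gamma)$ of a valid input with marginal $\mathcal D$. This input has noise rate at most $\eta$ in case (a). It is noiseless in case (b), and also in case (c), where we use $c(-u_j)=-1$.

Since $\mathrm{poly}(k)2^{-k/2}=o(1)$, the expected error of $h$ under the mixture is at most $\epsilon+o(1)$. Now use (4) and average over $J$. The ideal prediction differs from $c(u_J)$ with probability at most $\epsilon+o(1)$ in cases (a) and (b). In case (c) we condition on an event of probability $1/2$, which gives $2\epsilon+o(1)$. Adding $\alpha/2$ completes the proof. ∎

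## D Proof of Theorem 8

Let $\kappa=\min\{\theta,\eta\}/10$. Take an instance $(x_j,y_j)_{j\le k}$ of Theorem 7 with $x_j\in\{0,1\}^{d-2}$ and $y_j\in\{\pm1\}$. By appending zero coordinates, assume $d\ge k$. Put $u_j=(x_j,1,0)/\sqrt d\in\mathbb R^d$ and $\sigma=d^{-3}$.

**The distribution.** Divide $[1,2]$ into an interval $I_0$ of length $\theta$ and intervals $I_1,\dots,I_k$ of length $(1-\theta-\kappa)/k$, separated by $k$ gaps of length $\kappa/k$. Set

$$\Sigma(r)=I\ \text{ on }I_0,\qquad\Sigma(r)=u_ju_j^\top+\sigma^2I\ \text{ on }I_j .$$

On each gap, take convex combinations of the two neighboring matrices with weight $10t^3-15t^4+6t^5$, where $t\in[0,1]$ is the relative position. Then $\Sigma$ is $C^2$, its first two derivatives have norm $\mathrm{poly}(d)$, and $\sigma^2I\preceq\Sigma\preceq2I$.

Let $e^{-W(\cdot,r)}$ be the density of $N(0,r^2\Sigma(r))$. On $D=\{\|\xi\|\le d\}$, the hypotheses of Theorem 3 hold with some $L=\mathrm{poly}(d)$, $L\ge d$. Choose

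$$n=\lceil(d+1+112L^3)^{1/c}\rceil,\qquad m=n-d .$$

Then $\beta\le n-n^c\le m-1-112L^3$.

Define a law $\mathcal D_0$ of $(\xi,z)\in\mathbb R^n$ as follows. Draw $r\in[0,2]$ with density proportional to $\min\{r,1\}^{m-1}$. Let $z=r\omega$, with $\omega$ uniform on the unit sphere of $\mathbb R^m$. Draw $\xi\sim N(0,\bar r^2\Sigma(\bar r))$.

Let $\mathcal D_1$ be $\mathcal D_0$ conditioned on $\xi\in D$, an event of probability $1-e^{-\Omega(d)}$. Its density is proportional to the function $F$ of Theorem 3. So $\mathcal D_1$ is symmetric and $s$-concave.

**Whitening.** Let $\Gamma_i$ be the covariance of $\mathcal D_i$, and let $\mathcal D=\Gamma_1^{-1/2}\mathcal D_1$, which is isotropic and $s$-concave. Both covariances are block diagonal, and $\|\Gamma_1-\Gamma_0\|\le e^{-\Omega(d)}$. The $\xi$-block of $\Gamma_0$ lies between $(\theta/2)I$ and $8I$, and its $z$-block is $\Theta(1/m)I$.

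Under $\mathcal D_0$ and given $r$, the vector $\xi$ is Gaussian with covariance at most $8I$, and $z$ is uniform on a sphere of radius at most $2$. Hence $\mathcal D$ is $O(\theta^{-1/2})$-sub-Gaussian. Its support has radius $O(d/\sqrt\theta+\sqrt m)=O(\sqrt n)$.

The reduction computes $\Gamma_0$ by integrating piecewise polynomials and samples from $\Gamma_0^{-1/2}\mathcal D_0$. This law is within total variation $\mathrm{poly}(n)e^{-\Omega(d)}$ of $\mathcal D$, by three facts:

- $\|\Gamma_0^{1/2}\Gamma_1^{-1/2}-I\|\le\mathrm{poly}(n)e^{-\Omega(d)}$.
- The log-density of $\mathcal D_0$ is $\mathrm{poly}(n)$-Lipschitz on $D\times\{\|z\|\le2\}$.
- For $0<t<1$, the mass outside this set or within distance $t$ of its boundary is $O(t)+e^{-\Omega(d)}$.

So the learner's guarantee holds on the simulated examples up to $o(1)$. Linear maps preserve origin-centered halfspaces, and we continue in the coordinates $(\xi,z)$.

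**Labels.** If $r\in I_0$, use the label $\mathrm{sign}(\xi_d)$. If $r\in I_j$ with $j\ge1$, generate $\xi=r(gu_j+\sigma G)$ from independent $g\sim N(0,1)$ and $G\sim N(0,I)$, and use the label $y_j\,\mathrm{sign}(g)$. Otherwise use a random label.

Write the good monomial as $\mathrm{sign}(v\cdot x-t)$, with $v\in\{0,\pm1\}^{d-2}$ and $t\in\mathbb Z+\frac12$, $|t|\le d$. Take the target $w^*=(v,-t,d^2)$, extended by zeros on the $z$-block.

On $I_0$ it disagrees with the label with probability $O(1/d)$. On $I_j$ we have $|w^*\cdot u_j|\ge1/(2\sqrt d)$ and $\sigma\|w^*\|\le2/d$. So $\mathrm{sign}(w^*\cdot\xi)=\mathrm{sign}(g)\,\mathrm{sign}(v\cdot x_j-t)$, except with probability $O(d^{-1/2})$. The gaps and the region $r<1$ have total mass at most $\kappa+1/m$. The noise rate is therefore at most $2\kappa+o(1)<\eta$.

**Decoding.** Suppose the learner outputs $w=(w_\xi,w_z)$. On $I_j$, its prediction multiplied by $\mathrm{sign}(g)$ is almost surely

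$$\mathrm{sign}\Big(w_\xi\cdot u_j+\frac{\sigma\,w_\xi\cdot G+w_z\cdot\omega}g\Big).$$

The radius has cancelled, and the law of the random offset does not depend on $j$. By trying at most $k+1$ thresholds, find the best affine halfspace of the form $x_j\mapsto\mathrm{sign}(w_\xi\cdot u_j+t')$. If its error on the instance is $e$, then $w$ has misclassification error at least $(1-\theta-\kappa-o(1))e$. Consequently

$$\mathbb E\,e\le\frac{1/2-\theta+2\kappa}{1-\theta-\kappa}+o(1)\le\frac12-\frac\theta4+o(1)\le\frac12-2\kappa .$$

By Markov's inequality, $e\le1/2-\kappa$ with constant probability, and this event can be checked. Theorem 7 now gives $\mathrm{NP}=\mathrm{RP}$.

For the last claim, start from a 3-SAT formula on $\ell$ variables and arrange that $\ell\le d\le\mathrm{poly}(\ell)$. Take $n=2^{\lceil\sqrt\ell\rceil}$. For a large enough constant $C$ we have $\log^Cn\ge d+1+112L^3$, and still $\mathrm{poly}(n)e^{-\Omega(d)}=o(1)$. The same reduction then decides satisfiability in randomized time $2^{O(\sqrt\ell)}$. ∎

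## E Proof of Theorem 9

Suppose such a learner exists, where we may assume $c<1$. Choose $\alpha$ with $2\epsilon+\alpha<1/2$. Put $d=n-1$ and $\mu=1/d$.

Given an unlabeled sample $x\in\mathbb R^d$, draw a uniform sign $y$ and form the labeled example

$$\big(\tilde x,y\big),\qquad\tilde x=\big(1,(1-y\mu)x\big)\in\mathbb R^n .$$

Train the learner of Theorem 4(c) on $O(d^{2-c})$ such examples. Accept if it correctly predicts the label of one more.

**Planted case.** Let $x\sim P_v$. Let $c_v$ be the intersection of the halfspaces with normals $(1,v)$ and $(1,-v)$, so that $c_v(x_0,x')=1$ exactly when $|v\cdot x'|\le x_0$.

Except with probability $e^{-\Omega(d)}$, we have $\big||v\cdot x|-1\big|\le\mu/3$ and $\|x\|\le d$. Condition every sample on this event, at a total cost of $o(1)$. Then $(1-y\mu)|v\cdot x|$ is at most $1-\mu/3$ when $y=1$, and at least $1+\mu/3$ when $y=-1$. Thus $c_v(\tilde x)=y$, with margin $\Omega(d^{-2})$. Also $c_v(-\tilde x)=-1$, because the first coordinate of $-\tilde x$ is negative. Theorem 4(c) applies, and we accept with probability at least $1-2\epsilon-\alpha-o(1)$.

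**Null case.** Let $x\sim N(0,I)$. The test example is independent of the training set. Given $y=\pm1$, its last $d$ coordinates have law $N(0,(1\mp\mu)^2I)$. These two laws have Kullback–Leibler divergence $O(d\mu^2)=O(1/d)$. By Pinsker's inequality we accept with probability at most $1/2+o(1)$.

The advantage is a positive constant, contradicting Conjecture 1. ∎

## F Proof of Theorem 11

Put $p=4+\nu$. Implied constants depend only on $\nu$. By [3, Theorem 3], integrating out $n-2$ coordinates turns an $s$-concave density into an $s/(1+(n-2)s)$-concave one. So every two-dimensional marginal has the form $g=V^{-p}$ with $V$ convex, and it is isotropic. Let $X\sim g$. We verify the hypotheses of Theorem 10.

**Upper bound on $g$.** First, $v=\inf V$ is positive. To see this, fix a level set $\{V\le t_0\}$ of area $A>0$. If $V(x)=\lambda t_0$ with $\lambda<1$, convexity shows that $\{V\le2\lambda t_0\}$ has area at least $\lambda^2A$. Hence $\lambda^2A(2\lambda t_0)^{-p}\le1$, which bounds $\lambda$ from below.

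Choose $x_0$ with $V(x_0)\le2v$, and let $K=\{V\le4v\}-x_0$. If $1<t<|x|_K$, then $4v<V(x_0+x/t)\le2v+V(x_0+x)/t$. Therefore

$$(4v)^{-p}\,\mathbf 1_K(x)\le g(x_0+x)\le v^{-p}\max\{1,|x|_K\}^{-p}.\tag5$$

Integrating with (1) gives $v^{-p}\,\mathrm{area}(K)\asymp1$.

Let $\omega_u$ be the width of $K$ in a unit direction $u$. The uniform law on a planar convex body has variance $\asymp\omega_u^2$ in that direction. So the left side of (5) gives $\omega_u^2\lesssim\mathrm{Var}(u\cdot X)=1$. Since $p>4$, the right side gives

$$1+(u\cdot x_0)^2=\mathbb E\,(u\cdot(X-x_0))^2\lesssim\omega_u^2 .$$

Thus all widths are $\asymp1$. It follows that $\mathrm{area}(K)\asymp1$, $v\asymp1$ and $\|x_0\|\lesssim1$. Now (5) yields $g(x)\lesssim(1+\|x\|)^{-p}$.

**Lower bound on $g$.** This envelope makes $\|X\|^2$ uniformly integrable. Since $\mathbb E(u\cdot X)^2=1$, there is a constant $R>0$ with $\mathbb E|u\cdot X|\ge4R$ for all unit $u$. The mean is zero, so $\mathbb E(u\cdot X)_+\ge2R$, and hence

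$$\int_{u\cdot x>R}(u\cdot x)\,g(x)\,dx\ge R .$$

By the envelope again, there is a constant $c'>0$ such that $g>c'$ somewhere in each halfplane $\{u\cdot x>R\}$. The set $\{g>c'\}$ is convex and meets all these halfplanes, so it contains $(R/2)B$.

Theorem 10 therefore applies. Run it $O(\log(1/\epsilon))$ times with accuracy $\epsilon/4$, and select the best output on a validation sample. Disagreement with the target exceeds misclassification error by at most $\eta$. The expected error is thus at most $\epsilon$ whenever $\eta\le c_\nu\epsilon$ for a small enough constant $c_\nu>0$. ∎
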